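\documentclass[reqno, letterpaper, oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vol}[1]{\mathbf{vol}(#1)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ovr}{\mathrm{ovr}}
\newcommand{\eps}{\varepsilon}

\title{On the Maximizers of the $\ell_0$ Isoperimetric Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
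\maketitle

\begin{abstract}
In this paper we determine which subsets of $\R^n$, $n\ge2$, have the largest $\ell_0$ isoperimetric coefficient. Every measurable set $K$ of finite positive volume satisfies $\psi_K\le\psi_\cube$, where $\cube$ is an axis-aligned cube, and equality holds exactly when $K$ is a Cartesian product up to a null set. We compute $\psi_\cube$ and prove a stability estimate whose constant depends on $n$. We then replace the coordinate axes by $m$ arbitrary directions, where $n^{60}\le m\le e^{\sqrt n}$. Among sets that fill at least an $m^{-n}$ fraction of some ellipsoid, the largest possible coefficient, truncated at $1$, is $\Theta(n^{-1/2}\log m)$, and the cube attains this order for suitable directions.
\end{abstract}

\section{Introduction}

A Markov chain for sampling from a set $K\subseteq\R^n$ mixes slowly if $K$ has two large parts that communicate only through a small third part. For Coordinate Hit-and-Run (CHAR), which resamples one coordinate at a time, the relevant parts are \emph{axis-disjoint}: no line parallel to a coordinate axis meets both. Laddha and Vempala \cite{LV} proved rapid mixing of CHAR on convex bodies from a warm start by showing that two large axis-disjoint subsets must leave some volume uncovered. Narayanan, Rajaraman and Srivastava \cite{NRS} used the same approach for cold starts. The uncovered volume is measured by the following quantity.

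\begin{definition}\label{def:psi}
Let $K\subseteq\R^n$ be measurable with $0<\vol K<\infty$. Its $\ell_0$ isoperimetric coefficient is
\begin{equation}\label{eq:psi}
\psi_K:=\inf\frac{\vol{K\setminus(S_1\cup S_2)}}{\min\{\vol{S_1},\vol{S_2}\}},
\end{equation}
where the infimum is over axis-disjoint $S_1,S_2\subseteq K$ of positive volume.
\end{definition}

Both works reduce to the case of an axis-aligned cube $\cube$, for which \cite{LV} gave $\psi_\cube=\Omega(1/n)$. Building on an isoperimetric theorem of Harper \cite{Har99}, Fernandez \cite{Fer23} found the right order and showed that no set does much better:
\begin{quote}
The cube satisfies $\psi_\cube=\Theta(n^{-1/2})$. Moreover, for some absolute constant $q$, every measurable $K\subseteq\R^n$ of finite positive volume satisfies
\begin{equation}\label{eq:old}
\psi_K\le q\cdot\psi_\cube .
\end{equation}
\end{quote}
Later work has focused on convex bodies. For these, \cite{Fer26} improves the lower bounds on $\psi_K$, and Kook and Vempala \cite{KV} bound the spectral gap of CHAR directly. To our knowledge \eqref{eq:old} is still the best upper bound valid for all sets.

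We ask whether the cube really is the best set, and whether any other set is as good. The proof of \eqref{eq:old} does not decide this. It cuts $K$ by a random Hamming ball, and when the coordinates are dependent the two sides of the cut may have very different volumes. Our first theorem answers both parts of the question. We call $K$ a \emph{product set} if it differs by a null set from $K_1\times\cdots\times K_n$ for some $K_i\subseteq\R$.

\begin{theorem}\label{thm:max}
Let $n\ge2$ and let $K\subseteq\R^n$ be measurable with $0<\vol K<\infty$. Then $\psi_K\le\psi_\cube$, with equality if and only if $K$ is a product set. Furthermore
\[
\psi_\cube=\frac{2b}{1-b}=(1+o(1))\sqrt{\frac{8}{\pi n}},
\]
where $b=\bP[B=\lfloor n/2\rfloor]$ and $B$ is the binomial variable with $n$ trials for which $\bP[B<\lfloor n/2\rfloor]=\bP[B>\lfloor n/2\rfloor]$. For even $n$ this is $b=2^{-n}\binom{n}{n/2}$.
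\end{theorem}

Thus \eqref{eq:old} holds with $q=1$, and the single number $\psi_K$ determines whether the coordinates of a random point of $K$ are independent. The asymptotic constant for the cube itself is implicit in Harper's work on bandwidth \cite{Har03}.

The uniqueness in Theorem~\ref{thm:max} is stable, and it holds separately at every volume.

\begin{definition}
Let $X$ be uniform on $K$, with law $\mu$. We set
\begin{align*}
\delta(K)&:=\sup_{A_1,\dots,A_n\subseteq\R}\Big|\mu(A_1\times\cdots\times A_n)-\prod_{i=1}^n\bP[X_i\in A_i]\Big|,\\
\beta_K(a)&:=\sup\{\mu(S_2)~:~S_1,S_2\subseteq K\text{ axis-disjoint},\ \mu(S_1)\ge a\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:stable}
For $n\ge2$ and $0<a<1$ there are $c_n,c_{n,a}>0$ with the following property. If $K\subseteq\R^n$ has finite positive volume and is not a product set, then $\delta(K)>0$ and
\[
\psi_K\le\psi_\cube-c_n\,\delta(K)^2,\qquad \beta_K(a)\ge\beta_\cube(a)+c_{n,a}\,\delta(K)^2 .
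\]
\end{theorem}

These proofs, like that of \eqref{eq:old}, use the fact that each coordinate is preserved by all but one of the allowed directions. We next ask whether the cube remains the best set when the sampler may use more directions, so that no such coordinates need exist.

\begin{definition}
Let $V\subseteq\R^n\setminus\{0\}$ be finite and nonempty. Two sets are \emph{$V$-disjoint} if no line with direction in $V$ meets both. We define $\psi_{K,V}$ by \eqref{eq:psi}, with the infimum over $V$-disjoint pairs. The outer volume ratio $\ovr(K)$ of a bounded set is the minimum of $(\vol{\mathcal E}/\vol K)^{1/n}$ over ellipsoids $\mathcal E\supseteq K$.
\end{definition}

\begin{theorem}\label{thm:dir-ub}
There is an absolute constant $C$ such that, for every bounded measurable $K\subseteq\R^n$ of positive volume and every set $V$ of $m\ge2$ directions,
\[
\min\{1,\psi_{K,V}\}\le C\sqrt{\frac{\log m\cdot\log(m\cdot\ovr(K))}{n}} .
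\]
\end{theorem}

\begin{theorem}\label{thm:dir-lb}
There is an absolute constant $c>0$ such that, whenever $n^{60}\le m\le e^{\sqrt n}$, some set $V$ of at most $m$ directions satisfies $\psi_{\cube,V}\ge c\,n^{-1/2}\log m$.
\end{theorem}

\begin{corollary}\label{cor:dir}
Let $n^{60}\le m\le e^{\sqrt n}$. The supremum of $\min\{1,\psi_{K,V}\}$ over all $V$ with $|V|\le m$ and all $K$ with $\ovr(K)\le m$ is $\Theta(n^{-1/2}\log m)$, and the cube attains this order.
\end{corollary}

Within this class, $e^{\Theta(\sqrt n)}$ directions are therefore necessary and sufficient for a coefficient of constant order. By John's theorem the class contains every convex body, and every measurable subset of a convex body with relative volume at least $(n/m)^n$. We do not know whether the assumption on $\ovr(K)$ can be removed. The exponent $60$ has not been optimized.

The paper is arranged as follows. Section~\ref{sec:prelim} fixes notation and recalls Harper's theorem. Section~\ref{sec:ub} proves $\psi_K\le\psi_\cube$ and evaluates $\psi_\cube$. Section~\ref{sec:unique} completes the proofs of Theorems~\ref{thm:max} and~\ref{thm:stable}. Sections~\ref{sec:dir-ub} and~\ref{sec:dir-lb} prove Theorems~\ref{thm:dir-ub} and~\ref{thm:dir-lb}. Two computations with binomial distributions are deferred to the appendix.

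\section{Preliminaries}\label{sec:prelim}

Sets and functions are Borel measurable, logarithms are natural, and $n\ge2$. We write $[n]:=\{1,\dots,n\}$, $Q:=[0,1]^n$ and $H:=\{0,1\}^n$. By scaling and translation we may take $\cube=Q$. The letter $X$ always denotes a uniform point of $K$, and $\mu$ denotes its law.

We have $\delta(K)=0$ exactly when $X_1,\dots,X_n$ are independent. In that case the density of $\mu$ factors, so $K$ is a product set. The converse is clear.

\begin{definition}
For $r\in[n-1]$, $0<p<1$ and an $(n,p)$ binomial variable $B$, we write
\[
P_-(r,p):=\bP[B<r],\qquad P_0(r,p):=\bP[B=r],\qquad P_+(r,p):=\bP[B>r].
\]
We let $p_r$ be the unique solution of $P_-(r,p)=P_+(r,p)$, and we put $b_r:=P_0(r,p_r)$.
\end{definition}

The points of $Q$ with fewer than $r$ coordinates in $[0,p]$ are axis-disjoint from those with more than $r$. These two sets have volumes $P_-(r,p)$ and $P_+(r,p)$. Harper's theorem says that such pairs are optimal.

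\begin{theorem}[Harper \cite{Har99}]\label{thm:harper}
For every $0<a<1$,
\[
\beta_\cube(a)=\max\{P_+(r,p)~:~r\in[n-1],\ P_-(r,p)=a\}.
\]
\end{theorem}

\begin{remark}
Harper works with downward closed unions of grid boxes; see \cite[Theorem 4.2]{Fer23}. The passage to measurable sets is by the shaking and approximation arguments of \cite[Lemmas 4.4 and 4.5]{Fer23}, together with the continuity of the right hand side in $a$.
\end{remark}

\section{Upper bound on $\psi_K$}\label{sec:ub}

We first evaluate $\psi_\cube$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:central}
The minimum of $b_r$ over $r\in[n-1]$ is attained at $r=\lfloor n/2\rfloor$, and $b_{\lfloor n/2\rfloor}=(1+o(1))\sqrt{2/(\pi n)}$.
\end{lemma}

\begin{corollary}\label{cor:value}
With $b=b_{\lfloor n/2\rfloor}$ we have $\psi_\cube=2b/(1-b)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:harper}, $\psi_\cube$ is the infimum over $r$ and $p$ of $\max\{P_0/P_-,P_0/P_+\}$. For fixed $r$ the first ratio increases in $p$ and the second decreases. Their maximum is therefore smallest at $p=p_r$, where it equals $2b_r/(1-b_r)$. Now apply Lemma~\ref{lem:central}.
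\end{proof}

For a general set, we label each coordinate by a bit and cut according to the number of ones. The next lemma says that the labels may be drawn with fresh randomness for each point of $K$. Its proof is a second moment argument of the kind used to purify mixed strategies \cite{AKRRW} and to show that free group actions weakly contain Bernoulli actions \cite{AW}.

\begin{lemma}\label{lem:labels}
Let $q_1,\dots,q_n:\R\to[0,1]$. Given $X$, let $\Sigma$ be a sum of independent Bernoulli variables with means $q_1(X_1),\dots,q_n(X_n)$. For every integer $r$ and every $\eps>0$ there are axis-disjoint $S_1,S_2\subseteq K$ with
\[
\mu(S_1)\ge\bP[\Sigma<r]-\eps,\qquad \mu(S_2)\ge\bP[\Sigma>r]-\eps .
\]
\end{lemma}

\begin{proof}
Since $X_i$ has no atoms, we can split the $i$th axis into $N$ intervals, each containing $X_i$ with probability $1/N$. Attach to the $nN$ intervals independent uniform variables in $[0,1]$. Let $\omega_i(s)$ be the variable attached to the interval of the $i$th axis containing $s$. Put
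\[
f(x):=\#\{i~:~\omega_i(x_i)<q_i(x_i)\},\qquad S_1:=K\cap\{f<r\},\qquad S_2:=K\cap\{f>r\}.
\]
Changing one coordinate changes $f$ by at most $1$, so $S_1$ and $S_2$ are axis-disjoint.

For fixed $x$, the law of $f(x)$ is the law of $\Sigma$ given $X=x$. Hence $\bE\mu(S_1)=\bP[\Sigma<r]$. If $x_i$ and $y_i$ lie in different intervals for every $i$, then $f(x)$ and $f(y)$ are independent. The remaining pairs $(x,y)$ have $\mu\otimes\mu$ measure at most $n/N$, so $\Var(\mu(S_1))\le n/N$. The same holds for $S_2$. For large $N$, Chebyshev's inequality gives an outcome satisfying both bounds.
\end{proof}

\begin{corollary}\label{cor:ub}
Every $K$ of finite positive volume satisfies $\psi_K\le\psi_\cube$. Equality holds for product sets.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:labels} with $r=\lfloor n/2\rfloor$ and $q_i\equiv p_r$. Then $\Sigma$ is binomial, and both sets have measure at least $(1-b)/2-\eps$. Letting $\eps\to0$ gives $\psi_K\le2b/(1-b)=\psi_\cube$.

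If $K$ is a product set, applying quantile functions to each coordinate pushes the volume on $(0,1)^n$ forward to $\mu$. Preimages of axis-disjoint sets under such a map are axis-disjoint, so $\psi_\cube\le\psi_K$.
\end{proof}

\section{Uniqueness and stability}\label{sec:unique}

\subsection{Proof Strategy}

Constant functions $q_i$ reproduce the optimal cuts of the cube inside $K$. We show that any dependence between the coordinates lets us perturb the $q_i$ so that both sides of the cut grow.

\begin{lemma}\label{lem:gain}
For $r\in[n-1]$ and $0<p<1$ there is $c=c(n,r,p)>0$ such that every $K$ with $\delta(K)>0$ contains axis-disjoint sets with
\[
\mu(S_1)\ge P_-(r,p)+c\,\delta(K)^2,\qquad \mu(S_2)\ge P_+(r,p)+c\,\delta(K)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:max} and~\ref{thm:stable}]
Suppose that $K$ is not a product set, so that $\delta(K)>0$. Lemma~\ref{lem:gain} with $r=\lfloor n/2\rfloor$ and $p=p_r$ gives
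\[
\psi_K\le\frac{b-2c\,\delta(K)^2}{(1-b)/2}\le\psi_\cube-4c\,\delta(K)^2 .
\]
Taking instead the pair $(r,p)$ that attains the maximum in Theorem~\ref{thm:harper} gives the bound on $\beta_K(a)$. This proves Theorem~\ref{thm:stable}. Theorem~\ref{thm:max} follows from it, Lemma~\ref{lem:central}, and Corollaries~\ref{cor:value} and~\ref{cor:ub}.
\end{proof}

The difficulty in Lemma~\ref{lem:gain} is that the dependence may be visible only among many coordinates at once. It may then bring no gain to first order, and we have to use the curvature of the family of binomial cuts. The facts we need are in the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:curve}
Let $2\le k\le n$. For $q\in[0,1]^k$ let $F(q):=(\bP[\Sigma<r],\bP[\Sigma>r])$, where $\Sigma$ is a sum of $n$ independent Bernoulli variables with means $q_1,\dots,q_k,p,\dots,p$. Put $\gamma(t):=F(p+t,\dots,p+t)$.
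\begin{enumerate}
\item We have $\gamma_1'(0)<0<\gamma_2'(0)$. The linear functional $\ell$ on $\R^2$ with $\ell(\gamma'(0))=0$ and $\ell(1,1)=1$ satisfies $\ell(\gamma''(0))>0$.
\item The constant vector $w:=\partial_1\cdots\partial_kF$ is nonzero.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:gain}: Perturbing the labels}

In this subsection all constants, including implied ones, depend only on $n,r,p$. We use a parameter $\eps>0$, which is fixed at the end in terms of these constants.

\emph{Choosing the coordinates.} For nonempty $J\subseteq[n]$ let
\[
\delta_J:=\sup\Big\{\bE\prod_{i\in J}u_i(X_i)~:~|u_i|\le1,\ \bE u_i(X_i)=0\Big\}.
\]
Note that $\delta_J=0$ if $|J|=1$. Writing $\mathbf 1_{A_i}=\bP[X_i\in A_i]+u_i$ and expanding the product shows that $\delta(K)\le2^n\max_J\delta_J$.

Put $\eta:=\eps^{n+1}$, and let $I$ maximize $\eta^{|I|}\delta_I$. Then
\[
\delta_I\ge(\eta/2)^n\delta(K),\qquad \delta_J\le\eta\,\delta_I\quad\text{for }\emptyset\ne J\subsetneq I .
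\]
After relabelling, $I=[k]$ with $k\ge2$. Choose admissible $u_1,\dots,u_k$ so that the numbers $m_J:=\bE\prod_{i\in J}u_i(X_i)$ satisfy $m_I\ge\delta_I/2$. With $\theta:=\eps^km_I$ we have
\begin{equation}\label{eq:theta}
\tfrac12(\eps\eta/2)^n\delta(K)\le\theta\le\eps,\qquad |m_J|\le2\eps\theta\quad\text{for }\emptyset\ne J\subsetneq I .
\end{equation}

\emph{The perturbation.} For $\sigma\in\{-1,1\}^k$ and small $t$, take $q_i:=p+t+\eps\sigma_iu_i$ for $i\le k$, and $q_i:=p$ for $i>k$. Let $\Gamma(t):=(\bP[\Sigma<r],\bP[\Sigma>r])$ for the variable $\Sigma$ of Lemma~\ref{lem:labels}. Write $\sigma_J:=\prod_{i\in J}\sigma_i$ and $\partial_J:=\prod_{i\in J}\partial_i$. Since $F$ is affine in each variable,
\[
\Gamma(t)=\gamma(t)+\sigma_I\theta w+e(t),\qquad e(t):=\sum_{\emptyset\ne J\subsetneq I}\eps^{|J|}\sigma_Jm_J\,\partial_JF(p+t,\dots,p+t).
\]
By \eqref{eq:theta}, both $e(t)$ and $e'(t)$ are $O(\eps\theta)$.

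\emph{Choosing the signs.} Fix the value of $\sigma_I$ so that $\sigma_I\ell(w)=|\ell(w)|$. Over the sign vectors with this product, each $\sigma_J$ with $\emptyset\ne J\subsetneq I$ has average zero. So we may also require $\ell(e(0))\ge0$.

\emph{Balancing the two sides.} Let $d(y):=y_2-y_1$ for $y\in\R^2$. Then $d(\gamma'(0))>0$ and
\[
d(\Gamma(t)-\gamma(0))=t\,d(\gamma'(0))+\sigma_I\theta\,d(w)+O(t^2+\eps\theta).
\]
For small $\eps$ the intermediate value theorem gives a zero $t=O(\theta)$ of this expression. At this zero,
\[
|t|=\theta\,\frac{|d(w)|}{d(\gamma'(0))}+O(\eps\theta).
\]
The two entries of $\Gamma(t)-\gamma(0)$ are now equal. Since $\ell(1,1)=1$, their common value is
\begin{align*}
\ell(\Gamma(t)-\gamma(0))&=\ell(\gamma(t)-\gamma(0))+\theta|\ell(w)|+\ell(e(0))+\ell(e(t)-e(0))\\
&\ge\tfrac12\ell(\gamma''(0))\,t^2+\theta|\ell(w)|-O(\eps\theta^2)\\
&\ge\big(c_1d(w)^2+|\ell(w)|-O(\eps)\big)\theta^2,
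\end{align*}
where $c_1>0$ by Lemma~\ref{lem:curve}. The functionals $d$ and $\ell$ are linearly independent and $w\ne0$, so $c_1d(w)^2+|\ell(w)|>0$. There are finitely many values of $k$. We can therefore fix $\eps$ so that the last bracket is at least a positive constant for all of them. By \eqref{eq:theta}, both entries of $\Gamma(t)$ exceed those of $\gamma(0)=(P_-(r,p),P_+(r,p))$ by a constant multiple of $\delta(K)^2$. Lemma~\ref{lem:labels} completes the proof. \qed

\section{Upper bounds for General Directions}\label{sec:dir-ub}

\subsection{Proof Strategy}

Let $V=\{v_1,\dots,v_m\}$. In place of coordinate labels we look for a map $\Phi$ from $K$ to a separable Hilbert space $\cH$. It should have large variance $\Var\,\Phi:=\bE\|\Phi(X)-\bE\Phi(X)\|^2$, yet vary little along the allowed lines.

\begin{definition}
A \emph{system of centers} is a tuple of bounded maps $c_1,\dots,c_m:K\to\cH$ such that $c_j$ is constant on every line with direction $v_j$.
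\end{definition}

\begin{lemma}\label{lem:embed}
Let $n\ge5$ and let $K$ be bounded with $\ovr(K)=R$. There are a bounded map $\Phi:K\to\cH$ and a system of centers such that
\[
\Var\,\Phi\ge\frac n4,\qquad \bE\max_j\|\Phi(X)-c_j(X)\|^2\le4\log(9mnR^2)+3 .
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $m\ge2$. Suppose that a bounded map $\Phi$ with $\Var\,\Phi>0$ and a system of centers satisfy
\[
\bE\max_j\|\Phi(X)-c_j(X)\|^2\le\lambda\,\Var\,\Phi
\]
for some $\lambda>0$. Then $\min\{1,\psi_{K,V}\}\le C\sqrt{\lambda\log m}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dir-ub}]
For $n<5$ the claim holds once $C$ is large. If $m<n$, some nonzero linear functional vanishes on $V$, and cutting at its median gives $\psi_{K,V}=0$. Otherwise Lemma~\ref{lem:embed} lets us apply Lemma~\ref{lem:round} with $\lambda=O(\log(mR)/n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}: Estimating Gaussian noise}

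The map $\Phi$ will record, at many scales, the best estimate of a Gaussian noise added to the point. We control the effect of side information on this estimate by its entropy, a device familiar from work on stochastic localization such as \cite{EM}.

Applying an affine map to $K$ and its linear part to $V$, we may assume that $K$ lies in the unit ball $B_2^n$, with $\vol K=R^{-n}\vol{B_2^n}\ge(2/(R\sqrt n))^n$. We normalize $|v_j|=1$. Let $Z$ be a standard Gaussian vector independent of $X$. Let $Y_s:=X+\sqrt sZ$, with density $\varphi_s$, and put
\[
u_s(y):=\bE[Z\mid Y_s=y]=-\sqrt s\,\nabla\log\varphi_s(y),\qquad G(s):=\bE|u_s(Y_s)|^2 .
\]
Write $h$ for differential entropy. De Bruijn's identity and the formula for the derivative of Fisher information along the heat flow (see \cite{Vil}) state that, for any bounded $X$,
\begin{equation}\label{eq:heat}
G(s)=2s\frac{d}{ds}h(Y_s),\qquad sG'(s)=G(s)-\bE\big\|s\nabla^2\log\varphi_s(Y_s)\big\|_{HS}^2 .
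\end{equation}

\emph{The range of scales.} We have $G(1)=n-\bE|X-\bE[X\mid Y_1]|^2\ge n-1$. Also $h(Y_1)\le\frac n2\log(4\pi e)$ and $h(Y_s)\ge h(X)=\log\vol K$. By \eqref{eq:heat},
\[
\int_0^1G(s)\frac{ds}s\le n\Lambda,\qquad\text{where }\Lambda:=\log(9nR^2).
\]
Hence $G(s_0)\le n/2$ for some $s_0\in[e^{-2\Lambda},1)$. Let $\cH$ be the space of $\R^n$-valued functions on $[s_0,1]\times\R^n$ that are square integrable for the product of $ds/s$ and the Gaussian measure. Define
\[
\Phi(x)(s,z):=u_s(x+\sqrt sz).
\]
Since $u_s(y)=(y-\bE[X\mid Y_s=y])/\sqrt s$, we have $|\Phi(x)(s,z)|\le|z|+2/\sqrt s$ on $K$. So $\Phi$ is bounded.

\emph{The variance.} The function $\bar u_s(z):=\bE u_s(X+\sqrt sz)$ has Gaussian mean zero. The Gaussian Poincar\'e inequality, Jensen's inequality and \eqref{eq:heat} give
\[
\bE|\bar u_s(Z)|^2\le\bE\|\nabla\bar u_s(Z)\|_{HS}^2\le\bE\big\|s\nabla^2\log\varphi_s(Y_s)\big\|_{HS}^2=G(s)-sG'(s).
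\]
Therefore
\[
\Var\,\Phi=\int_{s_0}^1\big(G(s)-\bE|\bar u_s(Z)|^2\big)\frac{ds}s\ge G(1)-G(s_0)\ge\frac n2-1\ge\frac n4 .
\]

\emph{Centers for one rule of choosing a direction.} Let $J\in[m]$ be a random index, jointly distributed with $X$ in any way, with $Z$ independent of $(X,J)$. Let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$. Define
\[
c_j(x)(s,z):=\bE\big[\Pi_jZ\ \big|\ J=j,\ \Pi_jY_s=\Pi_j(x+\sqrt sz)\big],
\]
using the version given by Bayes' formula, and put $c_j:=0$ if $\bP[J=j]=0$. These maps obey the same bound as $\Phi$, and $c_j(x)$ depends only on $\Pi_jx$. So they form a system of centers.

Consider the three estimates
\[
U:=\bE[Z\mid Y_s],\qquad U^+:=\bE[Z\mid J,Y_s],\qquad U^-:=\bE[Z\mid J,\Pi_JY_s].
\]
Then $U=\Phi(X)(s,Z)$. Also $U^-=c_J(X)(s,Z)$, because $\langle Z,v_J\rangle$ is centered and independent of $(J,\Pi_JY_s)$. Both $U$ and $U^-$ are conditional expectations of $U^+$. We apply the first identity in \eqref{eq:heat} conditionally on $J=j$, both in $\R^n$ and in $v_j^\perp$, and obtain
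\begin{align*}
\bE|U^+-U|^2&=\bE|U^+|^2-\bE|U|^2=2s\frac d{ds}\big[h(Y_s\mid J)-h(Y_s)\big],\\
\bE|U^+-U^-|^2&=\bE|U^+|^2-\bE|U^-|^2=2s\frac d{ds}\big[h(Y_s\mid J)-h(\Pi_JY_s\mid J)\big].
\end{align*}
The first bracket is minus the mutual information of $J$ and $Y_s$, so it lies in $[-\log m,0]$. The second equals $h(\langle Y_s,v_J\rangle\mid J,\Pi_JY_s)$. Conditioning further on $X$ shows that it is at least $\frac12\log(2\pi es)$, and the variance bound for entropy shows that it is at most $\frac12\log(2\pi e(1+s))$. Integrating $|U-U^-|^2\le2|U^+-U|^2+2|U^+-U^-|^2$ gives
\begin{equation}\label{eq:rule}
\bE\|\Phi(X)-c_J(X)\|^2\le4\log m+2\log(2/s_0)\le4\log m+4\Lambda+2 .
\end{equation}

\emph{Centers for all rules at once.} A rule is given by the functions $\alpha_j(x)=\bP[J=j\mid X=x]$. The rules form a convex, weak-$*$ compact subset of $L^\infty(\mu)^m$, and the systems of centers form a vector space. The quantity
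\[
\sum_j\bE\big[\alpha_j(X)\,\|\Phi(X)-c_j(X)\|^2\big]
\]
is affine and weak-$*$ continuous in $\alpha$, and convex in $c$. Under these conditions the minimax theorem \cite{Fan} gives $\inf_c\max_\alpha=\max_\alpha\inf_c$. The right hand side is bounded by \eqref{eq:rule}. For fixed $c$, the maximum over $\alpha$ is $\bE\max_j\|\Phi(X)-c_j(X)\|^2$. Any $c$ within $1$ of the infimum proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

This is the usual rounding for vertex expansion: a Gaussian projection as in \cite{LRV}, followed by a level set argument as in \cite{BHT}.

Projecting $\Phi$ and the $c_j$ onto a finite-dimensional subspace that retains half of the variance, we may assume $\dim\cH<\infty$ at the cost of doubling $\lambda$. For a standard Gaussian vector $g\in\cH$ put
\[
f:=\langle g,\Phi\rangle,\qquad\rho:=\max_j|\langle g,\Phi-c_j\rangle|.
\]
The average of $\Var f$ over $g$ is $\Var\,\Phi$. The average of $\rho(x)^2$ is $O(\log m)\max_j\|\Phi(x)-c_j(x)\|^2$. We can thus fix $g$ with $\bE\rho^2<\eta^2\Var f$, where $\eta=O(\sqrt{\lambda\log m})$. If $x,y\in K$ lie on a line with direction in $V$, then $|f(x)-f(y)|\le\rho(x)+\rho(y)$. Subtract a constant from $f$ so that $0$ is a median.

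For each $t$ the sets $\{f+\rho<t\}$ and $\{f-\rho>t\}$ are $V$-disjoint. The rest of $K$ is $D_t:=\{|f-t|\le\rho\}$. With $\psi:=\min\{1,\psi_{K,V}\}$ we get
\[
\mu(D_t)\ge\psi\big(\min\{\mu(f\le t),\mu(f\ge t)\}-\mu(D_t)\big).
\]
Hence $2\mu(D_t)\ge\psi\min\{\mu(f\le t),\mu(f\ge t)\}$. Integrating against $2|t|\,dt$ gives
\[
\psi\,\bE f^2\le8\,\bE\big[\rho(|f|+\rho)\big]\le8(\eta+\eta^2)\,\bE f^2 .
\]
Since $\psi\le1$, it follows that $\psi\le16\eta$. \qed

\section{Lower bound on $\psi_{\cube,V}$}\label{sec:dir-lb}

\subsection{Proof Strategy}

We first solve the problem on $H$, and then cover $Q$ by copies of $H$. Let $\pi$ be the uniform measure on $H$, and let $\oplus$ denote addition modulo $2$. Allowing every move that flips at most $k$ coordinates gives expansion of order $k/\sqrt n$, but it takes $n^{\Theta(k)}$ moves. The next lemma shows that $e^{O(k)}$ moves suffice.

\begin{lemma}\label{lem:discrete}
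Let $k$ be an integer with $\log(2n)\le k\le\sqrt n$. There is a set $W\subseteq H$ of at most $e^{12k}$ vectors, each with at most $4k$ ones, with the following property. If $A,B\subseteq H$ are disjoint and $(A\oplus W)\cap B=\emptyset$, then
\[
\pi(H\setminus(A\cup B))\ge\kappa\min\{\pi(A),\pi(B)\},\qquad\text{where }\kappa:=\frac{k}{16\sqrt n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dir-lb}]
The integer $k:=\lfloor(\log m)/17\rfloor$ satisfies the hypothesis of Lemma~\ref{lem:discrete}. Let $V$ consist of the nonzero vectors in $\{-1,0,1\}^n$ whose support lies in the support of some member of $W$. Then $|V|\le3^{4k}e^{12k}\le m$.

Choose $t\in(0,1)$ and $\iota\in\{0,1\}$ uniformly and independently. Let $\tau$ be the involution of $[0,1]$ that swaps $x$ and $x+t$ whenever both lie in $[0,1]$ and $\lfloor x/t\rfloor\equiv\iota\pmod2$, and fixes all other points. It preserves length. Each pair $\{x,x+t\}\subseteq[0,1]$ is swapped for exactly one $\iota$. So for $\phi\in L^2[0,1]$ with mean zero,
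\[
\bE_\tau\|\phi-\phi\circ\tau\|_2^2=\iint_{x<y}(\phi(x)-\phi(y))^2\,dx\,dy=\|\phi\|_2^2 .
\]
By the parallelogram law, $\bE_\tau\|(\phi+\phi\circ\tau)/2\|_2^2=\frac34\|\phi\|_2^2$.

For $z\in H$ let $\tau^z:Q\to Q$ apply $\tau$ to the coordinates $i$ with $z_i=1$. Let $Tf:=2^{-n}\sum_zf\circ\tau^z$. This is a product of $n$ commuting orthogonal projections, one for each coordinate. A function $f\in L^2(Q)$ with mean zero is an orthogonal sum $\sum_if_i$, where $f_i$ depends only on $x_1,\dots,x_i$ and has mean zero in $x_i$. The operator $T$ preserves these properties. Keeping only its $i$th factor when estimating $Tf_i$, we obtain
\begin{equation}\label{eq:gap}
\bE_\tau\|Tf\|_2^2\le\tfrac34\|f\|_2^2 .
\end{equation}

Now let $S_1,S_2\subseteq Q$ be $V$-disjoint with $\vol{S_1}\le\vol{S_2}$. Put $S_3:=Q\setminus(S_1\cup S_2)$ and $a_i:=T\mathbf 1_{S_i}$. For $w\in W$, the difference $\tau^{z\oplus w}x-\tau^zx$ is zero or lies in $tV$. So Lemma~\ref{lem:discrete} applies to the sets $\{z:\tau^zx\in S_1\}$ and $\{z:\tau^zx\in S_2\}$, and gives $a_3\ge\kappa a_1a_2$ pointwise. Hence $a_1(1-a_1)\le a_1a_2+a_3\le2a_3/\kappa$.

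For $f:=\mathbf 1_{S_1}-\vol{S_1}$ we have $\int a_1(1-a_1)=\|f\|_2^2-\|Tf\|_2^2$. Averaging over $\tau$ and using \eqref{eq:gap},
\[
\frac2\kappa\vol{S_3}\ge\frac14\|f\|_2^2\ge\frac18\vol{S_1}.
\]
Thus $\psi_{\cube,V}\ge\kappa/16=k/(256\sqrt n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:discrete}}

We use an inequality of Talagrand \cite{Tal}. For $E\subseteq H$ let $N_E(x)$ be the number of neighbors of $x$ in $E$ if $x\notin E$, and let $N_E(x)=0$ if $x\in E$. Then
\begin{equation}\label{eq:tal}
\int\sqrt{N_E}\,d\pi\ge\sqrt2\,\pi(E)(1-\pi(E)).
\end{equation}

\emph{The moves.} Run the simple random walk on $H$ from $0$ for $L$ steps, where $\bP[L=j]=2^{-j-1}$ for $j\ge0$. Let $\nu$ be the law of its endpoint, and let $\nu'$ be the law after $\min\{L,4k\}$ steps. As in the construction of random Cayley graphs \cite{AR}, we sample from $\nu'$.

Put $\eps:=e^{-2k}/(16n)$ and take $\lceil4n/\eps^2\rceil\le e^{12k}$ independent samples. By Hoeffding's inequality, each Walsh coefficient of their empirical measure $\nu''$ is within $\eps$ of that of $\nu'$, except with probability $2e^{-2n}$. We fix an outcome for which this holds for all $2^n$ coefficients, and let $W$ be the support of $\nu''$. By Parseval's identity, every $A\subseteq H$ satisfies
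\begin{equation}\label{eq:sample}
\|\nu'*\mathbf 1_A-\nu''*\mathbf 1_A\|_{L^2(\pi)}^2\le\eps^2\pi(A).
\end{equation}

\emph{Many points are likely to reach $A$.} By symmetry assume $0<\pi(A)\le\pi(B)$, so $\pi(A)\le1/2$. Let $u:=2\,\nu*\mathbf 1_A$. With $M$ the transition operator of the walk, $u=\mathbf 1_A+\frac12Mu$. So $u\ge1$ on $A$, and $Mu\le2u$. Put $A_\lambda:=\{u\ge e^{-\lambda}\}$ and $D:=A_{2k}$. For $0\le\lambda\le k$ we have $A\subseteq A_\lambda\subseteq D$ and
\[
N_{A_\lambda}(x)\le ne^\lambda Mu(x)\le2n\,e^\lambda u(x).
\]
Since $2n\le e^k$, the function $N_{A_\lambda}$ vanishes outside $D\setminus A$. It also vanishes at $x$ when $e^\lambda u(x)\ge1$. Hence $\int_0^k\sqrt{N_{A_\lambda}(x)}\,d\lambda\le2\sqrt{2n}$. Integrating \eqref{eq:tal} over $\lambda$ gives
\[
2\sqrt{2n}\,\pi(D\setminus A)\ge\sqrt2\,k\,\pi(A)(1-\pi(D)).
\]
If $\pi(D)\le3/4$, this gives $\pi(D\setminus A)\ge2\kappa\,\pi(A)$. Otherwise $\pi(D\setminus A)\ge1/4$, and the same bound holds.

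\emph{Few of these points lie in $B$.} On $D$ we have $\nu'*\mathbf 1_A\ge\frac12e^{-2k}-2^{-4k-1}\ge\frac14e^{-2k}$. On $B$ we have $\nu''*\mathbf 1_A=0$. So \eqref{eq:sample} gives $\pi(D\cap B)\le\pi(A)/(16n^2)\le\kappa\,\pi(A)$. Therefore $\pi(D\setminus(A\cup B))\ge\kappa\,\pi(A)$. \qed

\section{Closing remarks and future directions}

For the coordinate axes we have found the largest value of the $\ell_0$ isoperimetric coefficient and all sets that attain it. For general directions our answer is sharp only up to constants, and only under the restrictions of Corollary~\ref{cor:dir}. Two questions remain.

\begin{enumerate}
\item The volume ratio enters Theorem~\ref{thm:dir-ub} through the term $\log(2/s_0)$ in \eqref{eq:rule}, which bounds the information carried by a single direction. For the sparse directions of Section~\ref{sec:dir-lb} it is not needed. A move then changes at most $4k$ labels, so the proof of Lemma~\ref{lem:labels} gives $\psi_{K,V}=O(k/\sqrt n)$ for every $K$.
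\begin{problem}
Is $\min\{1,\psi_{K,V}\}=O(n^{-1/2}\log(2m/n))$ for every $K$ of finite positive volume and every set $V$ of $m\ge n$ directions?
\end{problem}

\item Our proof of Theorem~\ref{thm:stable} gives a constant $c_n$ that decays quickly with $n$. Which sequences of convex bodies satisfy $\psi_K/\psi_\cube\to1$? In particular, does the Euclidean ball?
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:central}}

Since $b_r=b_{n-r}$, it suffices to consider $r\le n/2$. We claim that
\begin{equation}\label{eq:pr}
\frac rn\le p_r\le\frac{r+1/2}{n+1}.
\end{equation}
For $r=n/2$ all three terms equal $1/2$. For $r<n/2$ the lower bound follows from Simmons' inequality \cite{Sim}, which states that $P_-(r,r/n)>P_+(r,r/n)$. For the upper bound put $x:=r+\frac12$, $y:=n-r+\frac12$ and $p:=x/(x+y)$. For $1\le i\le r$,
\[
\frac{\bP[B=r+i]}{\bP[B=r-i]}=\prod_{l=1}^i\frac{1-(l-\frac12)^2/y^2}{1-(l-\frac12)^2/x^2}\ge1 .
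\]
Thus $P_+(r,p)\ge P_-(r,p)$, and \eqref{eq:pr} follows. For $r=\lfloor n/2\rfloor$ it gives $p_r=\frac12+O(1/n)$, and Stirling's formula gives the stated asymptotics.

It remains to show that $b_r\ge b_{r+1}$ when $j:=n-2r\ge2$. Let $M_r:=P_0(r,r/n)=\max_pP_0(r,p)$. Relative entropy is at most the $\chi^2$ divergence, and \eqref{eq:pr} gives $0\le np_r-r\le j/(2n)$ and $r/n\le p_r\le1/2$. Hence
\[
\log\frac{M_r}{b_r}\le\frac{(np_r-r)^2}{np_r(1-p_r)}\le\frac{j^2}{4nr(n-r)} .
\]
The function $g(s):=s\log(1+1/s)$ satisfies $g'(s)\ge\frac12(s+1)^{-2}$. Therefore
\[
\log\frac{M_r}{M_{r+1}}=g(n-r-1)-g(r)\ge\frac{j-1}{2(r+1)(n-r)} .
\]
This lower bound is at least the preceding upper bound, because $r+1\le2r$ and $j^2\le(j+2)(j-1)\le n(j-1)$. So $b_r\ge M_{r+1}\ge b_{r+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:curve}}

Let $a_s$ be the probability that an $(n-2,p)$ binomial variable equals $s$, and put $A_s:=pa_{s-1}+(1-p)a_s$. Differentiating $F$ in one variable and in two distinct variables gives
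\[
\gamma'(0)=k\,(-A_{r-1},A_r),\qquad\gamma''(0)=k(k-1)\,(a_{r-1}-a_{r-2},\ a_{r-1}-a_r).
\]
As $1\le r\le n-1$, the numbers $a_{r-1}$, $A_{r-1}$ and $A_r$ are positive. The functional $\ell(y)$ is a positive multiple of $A_ry_1+A_{r-1}y_2$, and
\[
A_r(a_{r-1}-a_{r-2})+A_{r-1}(a_{r-1}-a_r)=a_{r-1}^2-a_{r-2}a_r>0
\]
by strict log-concavity of the binomial distribution. This proves the first claim.

For the second claim we use the generating function
\[
\sum_{s\ge0}\bP[\Sigma\le s]\,z^s=\frac{(1-p+pz)^{n-k}}{1-z}\prod_{i=1}^k(1-q_i+q_iz).
\]
Applying $\partial_1\cdots\partial_k$ shows that $w=(-\xi_{r-1},\xi_r)$, where $\xi_s$ is the coefficient of $z^s$ in
\[
\Xi(z):=(z-1)^{k-1}(1-p+pz)^{n-k}.
\]
This polynomial has degree $n-1$ and only real roots. If $w=0$, then $0$ is a multiple root of $\Xi^{(r-1)}$. By Rolle's theorem, the derivatives of a real-rooted polynomial are real-rooted, and a multiple root of its derivative is a multiple root of the polynomial itself. Descending through the derivatives gives $\Xi(0)=0$, which is false. \qed

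\begin{thebibliography}{99}

\bibitem{AW} M.~Ab\'ert and B.~Weiss. Bernoulli actions are weakly contained in any free action. \emph{Ergodic Theory Dynam. Systems} 33 (2013).

\bibitem{AR} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms} 5 (1994).

\bibitem{AKRRW} R.~J.~Aumann, Y.~Katznelson, R.~Radner, R.~W.~Rosenthal and B.~Weiss. Approximate purification of mixed strategies. \emph{Math. Oper. Res.} 8 (1983).

\bibitem{BHT} S.~Bobkov, C.~Houdr\'e and P.~Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. \emph{Combinatorica} 20 (2000).

\bibitem{EM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68 (2022).

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953).

\bibitem{Fer23} M.~Fernandez V. On the $\ell_0$ isoperimetric coefficient for measurable sets. arXiv:2312.00015 (2023).

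\bibitem{Fer26} M.~Fernandez V. Improved $\ell_0$-isoperimetry for convex bodies via mass transport. arXiv:2608.27854 (2026).

\bibitem{Har99} L.~H.~Harper. On an isoperimetric problem for Hamming graphs. \emph{Discrete Appl. Math.} 95 (1999).

\bibitem{Har03} L.~H.~Harper. On the bandwidth of a Hamming graph. \emph{Theoret. Comput. Sci.} 301 (2003).

\bibitem{KV} Y.~Kook and S.~S.~Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878 (2026).

\bibitem{LV} A.~Laddha and S.~S.~Vempala. Convergence of Gibbs sampling: Coordinate Hit-and-Run mixes fast. \emph{Discrete Comput. Geom.} 70 (2023).

\bibitem{LRV} A.~Louis, P.~Raghavendra and S.~Vempala. The complexity of approximating vertex expansion. In \emph{Proc. FOCS} (2013).

\bibitem{NRS} H.~Narayanan, A.~Rajaraman and P.~Srivastava. Sampling from convex sets with a cold start using multiscale decompositions. In \emph{Proc. STOC} (2023).

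\bibitem{Sim} T.~C.~Simmons. A new theorem in probability. \emph{Proc. London Math. Soc.} 26 (1895).

\bibitem{Tal} M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3 (1993).

\bibitem{Vil} C.~Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46 (2000).

\end{thebibliography}
\end{document}
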